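# Minimal Spatial Order of Linear Time-Invariant Controllers for Rapid Stabilization of Single-Input Coupled Reaction–Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitsos and Fridman stabilize a cascade of $m$ reaction–diffusion equations at any rate by modal gains that are polynomials of degree at most $2m-3$ in the Laplacian eigenvalue. We determine how far such scalable designs extend to arbitrary constant coupling, for one distributed input and under the Kalman condition at every mode. We allow linear time-invariant controllers of any dimension that have $k$ diffusing states and use the first $r$ powers of the Laplacian of the plant state. Such controllers achieve every decay rate if and only if $k+\max\{r-1,0\}\ge\mu+\nu-m$. Here $\mu$ is the degree of an explicit divisor of the Kalman determinant, and $\nu$ is its number of sign changes along the spectrum. When only the first state is actuated, $m\ge4$, and the other diffusion coefficients are distinct, this threshold is at least $(m^2-5m+2)/2$ for almost every reaction matrix. Its largest value is $m^2-4m+2$. In that setting, for $m\ge5$ and almost every reaction matrix, the least degree of a proportional gain is exactly $\binom{m-2}{2}+\nu$.

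## I. Introduction

Underactuated parabolic systems with distinct diffusion coefficients have a different controllability matrix at each spatial mode. Their null controllability by distributed inputs is characterized by a Kalman condition at every mode [1]. Under that condition, any decay rate can be reached by designing a separate gain for each slow mode. A *scalable* design asks for more: one fixed set of matrices should generate the controllers of all modes.

Kitsos and Fridman [2] obtained such a design for cascades. Their gain for the $n$th mode is $K(\lambda_n)$, where $\lambda_n$ is the $n$th Laplacian eigenvalue. The polynomial $K$ has degree at most $2m-3$ and is computed from generalized Sylvester equations. A semilinear system of three equations is treated in [3]. The extension beyond cascades is raised in [2, Remark 6(A)] and left open.

The question is related to two older subjects. The first is control of parametrized families. Polynomial stabilizing gains for pointwise controllable polynomial families are constructed in [4], and [5] treats feedback for ensembles. The spatial localization of optimal controllers is studied in [6]. We know of no result in this line that gives the least possible degree.

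The second subject is simultaneous stabilization. For two plants the obstruction is a parity condition [7], while for three plants there is no rational test [8]. The link with omitted values of analytic functions is explained in [8], [9]. Segments of plants with affinely parametrized coprime factors are treated in [10], [11]. Our family is infinite, and its characteristic polynomial has degree $m$ in the parameter. It still admits an exact criterion once every decay rate is required.

The contributions of this work are as follows.

1. For every single-input system satisfying the Kalman condition, we find exactly how many diffusing controller states or spatial derivatives a linear time-invariant controller needs to achieve every rate (Theorem 1). The lower bound holds for any number of nondiffusing controller states.
2. For generic systems with one actuated state and $m\ge5$, we construct a proportional law of the kind used in [2] and prove that its degree is minimal (Theorem 2).
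3. We compute the generic and worst-case requirements for one actuated state (Corollary 1). Both are quadratic in $m$, so the linear bound of [2] does not extend to general coupling.

The lower bound uses Dufresnoy's normality theorem [12]. The construction repeatedly adds small high-order terms to a stable polynomial, a classical device in robust stabilization [13]. We claim no novelty for cascades, for which the coupled Lyapunov inequalities of [14] are also available.

Section II states the problem. Sections III and IV treat dynamic and proportional controllers, Section V gives examples, and Section VI concludes. The two theorems are proved in the appendices.

*Notation:* $|\cdot|$ is the Euclidean or induced norm, $e_i$ is the $i$th coordinate vector, $\operatorname{adj}$ is the adjugate, and $\operatorname{Sym}(Q)=(Q+Q^\top)/2$. Partial degrees are written $\deg_s$ and $\deg_\lambda$. We write $a\lesssim b$ if $a\le cb$ with $c$ independent of $s$ and of the mode, and $a\asymp b$ if $a\lesssim b\lesssim a$.

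## II. Problem Statement and Requirements

For $t\ge0$ and $x\in(0,L)$, consider

$$
\begin{aligned}
&z_t=Dz_{xx}+Qz+BU(t,x),\\
&\gamma_{11}z(t,0)+\gamma_{12}z_x(t,0)=\gamma_{21}z(t,L)+\gamma_{22}z_x(t,L)=0.
\end{aligned}\tag{1}
$$

Here $m\ge2$, $D=\operatorname{diag}\{d_1,\dots,d_m\}\succ0$, $U$ is scalar, and $\gamma_{i1}^2+\gamma_{i2}^2\neq0$. No structure is imposed on $Q\in\mathbb R^{m\times m}$ or $B\in\mathbb R^m$.

Let $\lambda_1<\lambda_2<\cdots$ and $\varphi_n$ be the eigenvalues and orthonormal eigenfunctions of $-\partial_x^2$ with these boundary conditions. As in [2], we take $\lambda_1\ge0$. Recall that $\lambda_n\to\infty$ and $\lambda_{n+1}/\lambda_n\to1$. The $n$th mode satisfies $\dot z_n=A(\lambda_n)z_n+BU_n$, where $A(\lambda):=Q-\lambda D$. Put

$$
\mathcal C(\lambda):=[B,\ AB,\ \dots,\ A^{m-1}B],\qquad \Delta(\lambda):=\det\mathcal C(\lambda).
$$

**Assumption 1.** $\Delta(\lambda_n)\ne0$ for all $n$.

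This assumption holds throughout. If it fails, an uncontrollable eigenvalue limits the decay rate under any control.

A *controller of type $(k,r)$*, for integers $k,r\ge0$, is a real system

$$
\xi_t=D_c\xi_{xx}+Q_c\xi+G(-\partial_x^2)z,\qquad U=C\xi+K(-\partial_x^2)z. \tag{2}
$$

The dimension of $\xi$ is arbitrary. The matrix $D_c\succeq0$ is diagonal with at most $k$ nonzero entries, and $G,K$ are polynomial matrices of degree at most $r$. We interpret (2) mode by mode, so that $(z_n,\xi_n)$ evolves with the matrix $\mathcal A(\lambda_n)$, where

$$
\mathcal A(\lambda):=\begin{pmatrix}A(\lambda)+BK(\lambda)&BC\\ G(\lambda)&Q_c-\lambda D_c\end{pmatrix}.
$$

For $r=0$, the controller is a reaction–diffusion system with at most $k$ mobile species, coupled to the plant by reaction terms only. If $\xi$ is absent, the controller is *proportional*, as in [2].

**Remark 1.** The setting includes the actuation $U=\sum_{j=1}^Nb_j(x)u_j(t)$ of [2], where $b_j\in L^2(0,L)$ and $\mathcal B=(\langle b_j,\varphi_n\rangle)_{n,j\le N}$ is invertible. Keep $\xi_1,\dots,\xi_N$ and set
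$$u=\mathcal B^{-1}\operatorname{col}\{C\xi_n+K(\lambda_n)z_n\}_{n\le N}.$$
The first $N$ modes then evolve with $\mathcal A(\lambda_n)$. If they decay at rate $\delta$ and $\operatorname{Sym}(Q)-\lambda_{N+1}D+\delta I\prec0$, variation of constants gives the same rate for the PDE. The modes $n>N$ keep their open-loop eigenvalues. Hence a rate limit that involves finitely many modes also gives a rate limit for this implementation, uniformly in $N$.

**Problem 1.** Find all $(k,r)$ such that, for every $\delta>0$, some controller of type $(k,r)$ makes the state $(z,\xi)$ decay at rate $\delta$. The dimension and matrices of the controller may depend on $\delta$.

Let $h(\lambda)$ be the monic least common denominator of the entries of $e_m^\top\mathcal C(\lambda)^{-1}$. By Cramer's rule, $h$ divides $\Delta$. Define

$$
\mu:=\deg h,\qquad \nu:=\#\{n:\ h(\lambda_n)h(\lambda_{n+1})<0\},\qquad \kappa:=\mu+\nu-m. \tag{3}
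$$

Clearly $\nu\le\mu$. Fix $N_*\ge2(\mu+\nu)+1$ so that all sign changes occur among $\lambda_1,\dots,\lambda_{N_*}$. Choose one point $\beta_i$ in each gap $(\lambda_n,\lambda_{n+1})$ with a sign change. Then

$$
H(\lambda):=h(\lambda)\prod_{i=1}^{\nu}(\lambda-\beta_i) \tag{4}
$$

is monic of degree $\mu+\nu$ and positive at every $\lambda_n$. Finally, write $\bar r:=\max\{r-1,0\}$.

## III. Stabilization by Dynamic Controllers

We first describe the closed-loop characteristic polynomials. We then show that, at large decay rates, they must approach a multiple of $h$ that is nonnegative on the first modes. Finally, we build a controller starting from the multiple $H$.

### A. Closed-Loop Characteristic Polynomials

Let $\chi(s,\lambda):=\det(sI-A)$ and $V(s,\lambda):=\operatorname{adj}(sI-A)B$, so that

$$
(sI-Q+\lambda D)V=\chi B. \tag{5}
$$

In each variable, $\chi$ has degree $m$ and $V$ has degree at most $m-1$. Let $\mathcal I\subset\mathbb R[s,\lambda]$ be the ideal generated by $\chi,V_1,\dots,V_m$. Let $\mathcal I_R$ consist of its elements with $\deg_\lambda\le R$.

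**Lemma 1.** Let $R=m+k+\bar r$.

(a) $\mathcal I\cap\mathbb R[\lambda]=h\,\mathbb R[\lambda]$, and $h$ and $\Delta$ have the same set of complex zeros. The map $X\mapsto XV$ is injective on polynomial rows $X(\lambda)$.

(b) $\mathcal I$ contains a monic nonconstant polynomial $g(s)$.

(c) For every controller of type $(k,r)$, $\det(sI-\mathcal A(\lambda))\in\mathcal I_R$.

(d) Let $\Pi\in\mathbb R[s,\lambda]$ have degree $k$ in $\lambda$, with constant leading coefficient. Every $F\in\mathcal I_R$ can be written as $F=Y(s)\Pi\chi-X(s,\lambda)V$ with $\deg_\lambda X\le k+r$. If $r\ge1$, one can take $Y=0$.

*Proof:* (a) Repeated use of $sV=AV+\chi B$ writes any $F\in\mathcal I$ as $X(\lambda)V+Y(s,\lambda)\chi$. If $F\in\mathbb R[\lambda]$, comparing degrees in $s$ gives $Y=0$.

By the Cayley–Hamilton theorem, $V=\sum_{j=0}^{m-1}p_jA^jB$, where the scalar polynomial $p_j$ is monic of degree $m-1-j$ in $s$. Hence $X(\lambda)V=F(\lambda)$ holds exactly when $X\mathcal C=Fe_m^\top$. This equation has a polynomial solution exactly when $h$ divides $F$. Taking $F=0$ gives injectivity.

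If $\Delta(\lambda_0)=0$, the Hautus lemma gives $s_0\in\mathbb C$ at which $[s_0I-A(\lambda_0),B]$ loses rank. Its maximal minors are $\chi$ and $\pm V_i$. Thus all of $\mathcal I$ vanishes at $(s_0,\lambda_0)$, and $h(\lambda_0)=0$.

(b) The ideal contains $h(\lambda)$ and the polynomial $\chi$, which is monic in $s$. So $\mathbb R[s,\lambda]/\mathcal I$ is finite-dimensional, and $s,s^2,\dots$ are linearly dependent in it.

(c) Let $M_c=sI-Q_c+\lambda D_c$. The Schur formula gives
$$
\det(sI-\mathcal A)=(\det M_c)\chi-\big((\det M_c)K+C\operatorname{adj}(M_c)G\big)V.
$$
Every minor of $M_c$ has $\deg_\lambda\le k$. The degree in $\lambda$ is therefore at most $\max\{k+m,\ k+r+m-1\}=R$.

(d) Repeated use of $\lambda V=D^{-1}((Q-sI)V+\chi B)$ gives $F=\tilde Y(s,\lambda)\chi-\tilde X(s)V$. Comparing degrees gives $\deg_\lambda\tilde Y\le k+\bar r$.

Write $\tilde Y=Y(s)\Pi+Y_1$ with $\deg_\lambda Y_1\le k+r-1$. For $r=0$ this is division by $\Pi$, and for $r\ge1$ take $Y=0$. By (5), $Y_1\chi=Y_1|B|^{-2}B^\top(sI-A)V$, which has the required form. ∎

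### B. The Obstruction at Large Decay Rates

We use the following extension of Montel's theorem.

**Dufresnoy's theorem** ([12]; see also [15]). *Fix $2R+1$ hyperplanes in $\mathbb{CP}^R$, any $R+1$ of which have empty intersection. Every sequence of holomorphic maps from the unit disk to $\mathbb{CP}^R$ that omit these hyperplanes has a subsequence converging locally uniformly to a holomorphic map into $\mathbb{CP}^R$.*

**Lemma 2.** Let $1\le R\le\mu+\nu$. For $j=1,2,\dots$, let $F_j\in\mathcal I_R$ be monic in $s$, and suppose that
$$F_j(s,\lambda_n)\neq0\qquad\text{for }\operatorname{Re}s>-j,\quad n\le N_*.$$
Then there are $n_0\le N_*$ and a subsequence along which
$$
F_j(s,\lambda)/F_j(s,\lambda_{n_0})\to\Phi(\lambda),
$$
coefficientwise in $\lambda$ and locally uniformly in $s\in\mathbb C$. The limit is a real polynomial with $\mu+\nu\le\deg\Phi\le R$.

*Proof:* Identify $\mathbb{CP}^R$ with the nonzero polynomials in $\lambda$ of degree at most $R$, modulo scalars. Vanishing at $\lambda_n$ defines a hyperplane, and any $R+1$ of these have empty intersection.

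The maps $\Gamma_j(\zeta):=[F_j(j\zeta,\cdot)]$ are holomorphic on the unit disk and omit the first $N_*\ge2R+1$ hyperplanes. A subsequence therefore converges locally uniformly to a map $\Gamma$. Consequently,
$$[F_j(s,\cdot)]=\Gamma_j(s/j)\to\Gamma(0)=:[\Phi]$$
uniformly for bounded $s$. Choose $n_0\le R+1$ with $\Phi(\lambda_{n_0})\ne0$ and normalize $\Phi(\lambda_{n_0})=1$. This gives the stated convergence.

For $n\le N_*$, the real monic polynomial $F_j(\cdot,\lambda_n)$ has no zero in $[0,\infty)$, so $F_j(0,\lambda_n)>0$. Taking the limit at $s=0$ shows that $\Phi$ is real and that

$$
\Phi(\lambda_n)\ge0,\qquad n\le N_*. \tag{6}
$$

We next show that $\Phi\in\mathcal I$. For large $j$, the polynomial $f_j:=F_j(\cdot,\lambda_{n_0})$ is coprime to $g$. Choose $\tilde f_j\in\mathbb R[s]$ with $\tilde f_jf_j\equiv1\pmod g$. Let $J_j$ be the remainder of $\tilde f_jF_j$ on division by $g(s)$. It lies in the finite-dimensional space $\{J\in\mathcal I_R:\deg_sJ<\deg g\}$.

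Moreover, $J_j$ is the Hermite interpolant in $s$ of $F_j/f_j$ at the zeros of $g$. Locally uniform convergence implies convergence of derivatives, so $J_j\to\Phi$. A finite-dimensional space is closed, and hence $\Phi\in\mathcal I$.

By Lemma 1(a), $\Phi=ph$ with $p\ne0$. Select $x_0<\dots<x_\nu$ among $\lambda_1,\dots,\lambda_{N_*}$ at which $h$ alternates in sign. If $\deg p<\nu$, then
$$
\sum_{i=0}^{\nu}\frac{p(x_i)}{\prod_{l\ne i}(x_i-x_l)}=0.
$$
By (6), the nonzero terms all have the same sign. Thus $p$ vanishes at all $\nu+1$ points, a contradiction. Hence $\deg p\ge\nu$. ∎

### C. Construction and Main Result

A proper controller forces a particular behavior of the characteristic polynomial at high frequency. We deform $H$ into that behavior without raising the degree in $\lambda$. Set
$$
\Sigma:=\{0\}\cup\{s:|\arg s|\le3\pi/4\},\qquad \Omega:=\Sigma\times\{\lambda_n:n\ge1\},
$$
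$$
\sigma:=s+1,\qquad \tau:=\lambda+1,\qquad \omega:=|\sigma|+\tau.
$$
We use the elementary inequality

$$
|a+b|\ge\cos(\theta/2)(|a|+|b|)\quad\text{if }|\arg(b/a)|\le\theta<\pi. \tag{7}
$$

On $\Omega$ we have $|\arg\sigma|\le3\pi/4$ and $|\sigma|\asymp1+|s|$. Also $|\sigma+a\tau|\asymp\omega$ for each fixed $a>0$.

For $P$ without zeros on $\Omega$, write $Z\sim P$ if $Z/P$ is bounded on $\Omega$ and tends to $1$ as $|s|\to\infty$, uniformly in $n$. Write $Z\approx P$ if, in addition, $|Z|\asymp|P|$. The relation $\approx$ is transitive.

**Lemma 3.** Let $Z\approx P$, $W\sim S$, and $|\arg(S/P)|\le7\pi/8$ on $\Omega$. Suppose that $S/P$ is bounded on $\Omega\cap\{|s|\le\rho\}$ for every $\rho$. Then $Z+\varepsilon W\approx P+\varepsilon S$ for all small $\varepsilon>0$.

*Proof:* By (7),
$$|Z+\varepsilon W-P-\varepsilon S|\le\vartheta(s)|P+\varepsilon S|,$$
where $\vartheta$ is bounded, tends to zero at infinity, and is independent of $\varepsilon$ and $n$. It remains to bound $|Z+\varepsilon W|$ from below.

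Choose $\rho$ so that $\vartheta\le1/2$ for $|s|\ge\rho$, which settles that region. For $|s|\le\rho$ we have $|Z|\gtrsim|P|$ and $|W|+|S|\lesssim|P|$. There $|Z+\varepsilon W|\gtrsim|P|\gtrsim|P+\varepsilon S|$ for small $\varepsilon$. ∎

**Lemma 4.** Let $R\ge\mu+\nu$, $0\le p\le R$, and $a_1,\dots,a_p>0$. There are $Z\in\mathcal I_R$ and an integer $l\ge1$ such that
$$
Z\approx\sigma^l\tau^{R-p}\prod_{i=1}^p(\sigma+a_i\tau).
$$

*Proof:* Consider real polynomials $P,S$ with $\deg_\lambda\le R$ and no zeros on $\Omega$. Call $P$ *attainable* if $Z\approx\sigma^lP$ for some $Z\in\mathcal I_R$ and $l\ge\deg g$. Positive constant multiples of attainable polynomials are attainable.

Let $P$ be attainable, $|S|\lesssim|P|$, and $|\arg(S/P)|\le\pi/8$. The polynomial $W:=g\,\sigma^{l+1-\deg g}S$ belongs to $\mathcal I_R$, and $W\sim\sigma^{l+1}S$. By Lemma 3, $P+\varepsilon\sigma S$ is attainable for small $\varepsilon>0$. This gives two rules.

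- **(A)** If also $|S|\asymp|P|$, then $P+\varepsilon\sigma S\approx\varepsilon\sigma S$ by (7). Hence $S$ is attainable.
- **(B)** If $P=\tau S$, then $(\sigma+\varepsilon^{-1}\tau)S$ is attainable.

The polynomial $H\tau^{R-\mu-\nu}$ belongs to $\mathcal I_R$, so it is attainable. Its ratio to $\tau^R$ lies between two positive constants on the spectrum. By (A), $\tau^R$ is attainable.

Suppose now that $\tau S$ is attainable. By (B), so is $(\sigma+a\tau)S$ for some $a>0$. If $|a'/a-1|\le1/10$, then (7) gives
$$
\left|\frac{\sigma+a'\tau}{\sigma+a\tau}-1\right|\le\frac{1}{10\cos(3\pi/8)}<\sin(\pi/8).
$$
Thus (A) allows us to replace $a$ by $a'$. Finitely many such steps reach any prescribed positive value. Replacing $p$ factors of $\tau^R$ in turn proves the lemma. ∎

We can now solve Problem 1.

**Theorem 1.** Consider (1) under Assumption 1, with $\kappa$ given by (3).

(i) There is $\delta_*>0$, depending only on the plant, with the following property. For every controller of type $(k,r)$ with $k+\bar r<\kappa$, one of $\mathcal A(\lambda_1),\dots,\mathcal A(\lambda_{N_*})$ has an eigenvalue with real part greater than $-\delta_*$.

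(ii) If $k+\bar r\ge\kappa$, then for every $\delta>0$ there are a controller of type $(k,r)$ and $\ell>0$ such that all closed-loop solutions satisfy

$$
\|(z,\xi)(t)\|\le\ell e^{-\delta t}\|(z,\xi)(0)\|,\qquad t\ge0, \tag{8}
$$

where $\|(z,\xi)\|^2:=\|z\|_{L^2}^2+\sum_n(1+\lambda_n)^{-2\bar r}|\xi_n|^2$. The $k$ positive diffusion coefficients of the controller can be prescribed arbitrarily.

*Proof:* See Appendix A. ∎

With reaction coupling alone ($r=0$), the least number of diffusing controller states is therefore $\max\{\kappa,0\}$, and (8) is an $L^2$ estimate. With no diffusing controller state, the least degree is $0$ if $\kappa\le0$, and $\kappa+1$ otherwise.

**Remark 2.** The obstruction also affects ordinary stabilization. Replacing $Q$ by $Q+cI$ multiplies $\mathcal C$ on the right by a unit upper triangular matrix. It therefore leaves $\Delta$, $h$ and $\kappa$ unchanged. Replacing $Q_c$ by $Q_c+cI$ as well shifts $\mathcal A$ by $cI$. So for $c\ge\delta_*$, the plant with reaction matrix $Q+cI$ satisfies Assumption 1 but is unstable under every controller with $k+\bar r<\kappa$.

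## IV. Systems with One Actuated State

In this section $B=e_1$, as in [2]. Let $b$ be the first column of $Q$ without its first entry. Let $A_2$ be $A$ without its first row and column. State feedback does not change $\Delta$, so we may compute it with the first row of $A$ set to zero. This gives

$$
\Delta=\det[b,\ A_2b,\ \dots,\ A_2^{m-2}b],\qquad \deg\Delta\le\binom{m-1}2. \tag{9}
$$

### A. Proportional Controllers

**Theorem 2.** Let $B=e_1$ and let Assumption 1 hold. Suppose that $\Delta$ has $\binom{m-1}2$ distinct complex zeros and that $\kappa\ge0$; the latter condition follows from the former if $m\ge5$. The following statements are equivalent.

(i) For every $\delta>0$ there is a polynomial row $K$ of degree at most $r$ such that all eigenvalues of $A(\lambda_n)+BK(\lambda_n)$, for all $n$, have real part at most $-\delta$.

(ii) $r\ge\kappa+2=\binom{m-2}2+\nu$.

*Proof:* See Appendix B. ∎

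Through Remark 1, this gives a stabilizing law of the form used in [2], with a polynomial $K$ that does not depend on $N$. The polynomial is computed by solving linear equations and choosing one small parameter. For these systems, when $\kappa\ge1$, adding any number of nondiffusing controller states lowers the least degree by only one.

### B. Generic and Worst-Case Values

**Corollary 1.** Let $B=e_1$.

(a) Under Assumption 1, $\kappa\le m^2-4m+2$. In particular, type $(0,0)$ achieves every rate if $m\le3$.

Suppose further that $m\ge4$ and that $d_2,\dots,d_m$ are pairwise distinct.

(b) On a nonempty open set of matrices $Q$, Assumption 1 holds and $\kappa=m^2-4m+2$. On this set the least degree of a proportional gain achieving every rate is $(m-2)^2$.

(c) For almost every $Q$, Assumption 1 holds, $\Delta$ has $\binom{m-1}2$ distinct zeros, and $\kappa=\frac12(m^2-5m+2)+\nu$.

*Proof:* Part (a) follows from $\nu\le\mu\le\binom{m-1}2$.

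For (b), let the first state drive each of the others. Take $q_{j,1}=1$ and $q_{j,j}=q_j$ for $j\ge2$, with all other entries zero. Then (9) is a Vandermonde determinant:

$$
\Delta(\lambda)=\prod_{2\le i<j\le m}\big(q_j-q_i-\lambda(d_j-d_i)\big). \tag{10}
$$

Its zeros $(q_j-q_i)/(d_j-d_i)$ are pairwise different linear forms in $q_2,\dots,q_m$. Choose the $q_j$ so that these zeros are distinct. Adding $cd_j$ to each $q_j$, with $c$ large, makes them positive.

Now multiply all $q_j$ by a large $t>0$, which multiplies the zeros by $t$. Since $\lambda_{n+1}/\lambda_n\to1$, every two consecutive zeros are separated by an eigenvalue, and all zeros exceed $\lambda_1$. Outside a countable set of $t$, no zero is an eigenvalue.

By Lemma 1(a), $h$ is a constant multiple of $\Delta$, so $\mu=\nu=\binom{m-1}2$. Small perturbations of $Q$ leave one simple real zero in each of the same gaps. Theorem 2 gives the proportional degree.

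For (c), consider the coefficient of $\lambda^{\binom{m-1}2}$ in $\Delta$, the discriminant of $\Delta$, and the values $\Delta(\lambda_n)$. These are countably many polynomials in $Q$, and all are nonzero at the matrix just constructed. They are therefore simultaneously nonzero almost everywhere. Lemma 1(a) then gives $\mu=\binom{m-1}2$. ∎

For $m\ge8$ and almost every $Q$ in (c), we have $\kappa+1>2m-3$. The degree that suffices for cascades in [2] then cannot achieve every rate, even with arbitrarily many nondiffusing controller states.

## V. Examples

*Example 1 (cascades and equal diffusions).* For the cascades of [2], $\mathcal C$ is triangular with constant diagonal. For $D=dI$, the determinant $\Delta$ is also constant. In both cases $\mu=\nu=0$ and $\kappa=-m$, so the obstruction is absent.

*Example 2 (four states).* Take Dirichlet conditions on $(0,\pi)$, $B=e_1$, and
$$
D=\operatorname{diag}\{4,1,2,3\},\qquad
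Q=\begin{pmatrix}0&0&0&0\\1&8&0&0\\1&0&32&0\\1&0&0&72\end{pmatrix}.
$$
By (10), $h=(\lambda-24)(\lambda-32)(\lambda-40)$. Its signs at the eigenvalues $16,25,36,49$ alternate, so $\mu=\nu=3$ and $\kappa=2$. The minimal types that achieve every rate are $(2,0)$, $(1,2)$ and $(0,3)$. A proportional law needs degree $4$, which corresponds to spatial derivatives of order eight.

**Remark 3.** Our results concern distributed actuation. The boundary result [2, Theorem 2] cannot hold as stated, because of the spectral coincidence identified in [16]. Take Dirichlet actuation $z(t,0)=0$, $z(t,\pi)=u(t)e_1$, with
$$
D=\operatorname{diag}\{1,2\},\qquad Q=\begin{pmatrix}7&-20\\1&-1\end{pmatrix}.
$$
Assumptions 1 and 3 of [2] hold with $\delta_0=1$ and $k_Q=60$. The row $\psi(x)=2(1,-5)\sin x+(1,-2)\sin2x$ satisfies $\psi''D+\psi Q=\psi$ and $\psi_1'(\pi)=0$. Integration by parts gives
$$\frac{d}{dt}\int_0^\pi\psi z\,dx=\int_0^\pi\psi z\,dx$$
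for every $u$. No such boundary control stabilizes this system.

## VI. Conclusion

For single-input reaction–diffusion systems with constant coefficients that satisfy the Kalman condition, the integer $\kappa$ determines which controller types achieve every decay rate. With one actuated state and distinct diffusions, it is generically quadratic in the number of equations.

The lower bound concerns linear time-invariant controllers of the form (2), and its proof gives no numerical value of $\delta_*$. We have not estimated the gains or the number of nondiffusing states in the construction. These estimates, and the case of several inputs, remain open.

## Appendix A. Proof of Theorem 1

**Part (i).** Suppose that no $\delta_*$ exists. For each $j$ there is then a controller with $k+\bar r<\kappa$ whose first $N_*$ closed-loop matrices have all eigenvalues in $\operatorname{Re}s\le-j$. By Lemma 1(c), the characteristic polynomials lie in $\mathcal I_R$ with $R=\mu+\nu-1\ge m$. Lemma 2 gives $\mu+\nu\le R$, a contradiction.

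**Part (ii).** By the shift in Remark 2, it suffices to prove (8) with $\delta=0$ for the plant with reaction matrix $Q+\delta I$. We rename this matrix $Q$ and rescale the input so that $|B|=1$.

Let $\hat d_1,\dots,\hat d_k>0$ be the prescribed diffusion coefficients. Put
$$
\Pi_j:=\prod_{i=1}^j(\sigma+\hat d_i\tau),\qquad \Pi_0:=1,\qquad R:=m+k+\bar r\ge\mu+\nu.
$$
All estimates below are on $\Omega$.

*Step 1: the plant at high frequency.* Let $M:=\sigma I+\tau D$, $\chi_*:=\det M$, and $\psi_*:=B^\top\operatorname{adj}(M)B$. Computing in an orthonormal basis that starts with $B$ gives
$$\psi_*=\prod_{i=1}^{m-1}(\sigma+\tilde d_i\tau),$$
where $\tilde d_i>0$ are the eigenvalues of the compression of $D$ to $B^\perp$.

The matrix $sI-A-M$ is constant. Hence $\chi-\chi_*=O(\omega^{m-1})$ and $B^\top V-\psi_*=O(\omega^{m-2})$, so that
$$
\chi\sim\chi_*,\qquad B^\top V\sim\psi_*.
$$
Moreover, $\psi_*/\chi_*=\sum_iB_i^2/(\sigma+d_i\tau)$. All terms lie in the convex cone with arguments between $0$ and $-\arg\sigma$. Therefore

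$$
|\arg(\chi_*/\psi_*)|\le3\pi/4. \tag{11}
$$

*Step 2: a characteristic polynomial with a proper controller.* Define
$$
(W_0,P_0):=\begin{cases}(\Pi_k\chi,\ \Pi_k\chi_*),&r=0,\\ (\Pi_k\tau^rB^\top V,\ \Pi_k\tau^r\psi_*),&r\ge1.\end{cases}
$$
Then $W_0\sim P_0$. Lemma 4 gives $Z\in\mathcal I_R$ with $Z\approx\sigma^lP_0$.

Apply Lemma 1(d) with $\Pi=\Pi_k$. Divide the resulting row $X$ successively by the factors $\sigma+\hat d_i\tau$, as polynomials in $\lambda$. This yields

$$
Z=Y(s)\Pi_k\chi-\sum_{j=0}^k\Pi_jX_j(s,\lambda)V,\qquad\deg_\lambda X_j\le r, \tag{12}
$$

with $Y=0$ if $r\ge1$. Let $q$ bound the degrees in $s$ of $Y,X_0,\dots,X_k$. By Lemma 3, for small $\varepsilon>0$,
$$
\varepsilon^{-1}Z+\sigma^{l+1}W_0\approx\sigma^l(\varepsilon^{-1}+\sigma)P_0\approx\sigma^{l+1}P_0.
$$
Replace $Z$ by the left-hand side. After rescaling (12), this adds $\sigma^{l+1}$ to $Y$ if $r=0$, and $-\sigma^{l+1}\tau^rB^\top$ to $X_k$ if $r\ge1$. The pair $(l,q)$ becomes $(l+1,\max\{q,l+1\})$.

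Repeat this replacement until $q\le l$, and then once more. Now $\deg_sX_j\le l$ for all $j$. If $r=0$, the polynomial $Y$ is monic of degree $l$, and we set $F:=Z$.

If $r\ge1$, set $F:=\varepsilon^{-1}Z+\sigma^l\Pi_k\chi$ with a new small $\varepsilon$. Lemma 3 applies by (11), because $|\chi_*/(\tau^r\psi_*)|\asymp\omega/\tau^r$ is bounded for bounded $s$. In this case $Y$ becomes $\sigma^l$.

In both cases $F$ has the form (12), with $Y$ monic of degree $l$ and $\deg_sX_j\le l$. By (7),

$$
|F|\asymp|\sigma|^l\omega^{k+m-1}(\omega+\tau^r). \tag{13}
$$

Also $|Y|\asymp|\sigma|^l$ on $\Sigma$. This is clear for $r\ge1$. For $r=0$, the coefficient of $\lambda^R$ in $F$ is a positive constant times $Y$. The claim follows by dividing (13) by $\lambda_n^R$ and letting $n\to\infty$.

*Step 3: realization.* Each $X_j/Y$ is proper in $s$. Its observer canonical form is
$$
\dot\eta_j=E\eta_j+G_j(\lambda)z,\qquad v_j=C_0\eta_j+K_j(\lambda)z.
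$$
Here $E$ and $C_0$ are constant, $E$ has characteristic polynomial $Y$, and $G_j,K_j$ have degree at most $r$. Add the scalar states
$$
\dot w_i=-(1+\hat d_i+\hat d_i\lambda)w_i+w_{i-1}+v_{i-1},\qquad i=1,\dots,k,
$$
with $w_0:=0$, and put $U=w_k+v_k$. This is a controller of type $(k,r)$. Its transfer function satisfies
$$
\mathcal K=\sum_{j=0}^k\frac{\Pi_jX_j}{\Pi_kY},\qquad|\mathcal K|\lesssim\tau^r.
$$
Its state matrix is block triangular with constant off-diagonal blocks, and $E$ has no eigenvalue in $\Sigma$. Hence $T_c:=(sI-Q_c+\lambda D_c)^{-1}$ satisfies $|T_c|\lesssim|\sigma|^{-1}$.

*Step 4: an estimate uniform in the mode.* By (12) and (13),
$$
|\det(sI-A-B\mathcal K)|=|\chi-\mathcal KV|=\left|\frac F{Y\Pi_k}\right|\asymp\omega^{m-1}(\omega+\tau^r).
$$
Since $B\mathcal K$ has rank at most one, the cofactors of $sI-A-B\mathcal K$ are $O(\omega^{m-2}(\omega+\tau^r))$. Its inverse $T$ therefore satisfies, using (5) for the second estimate,
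$$
|T|\lesssim\omega^{-1},\qquad|TB|=\frac{|V|}{|\chi-\mathcal KV|}\lesssim\frac1{\omega+\tau^r}\le\tau^{-\bar r-1}.
$$
Furthermore, $|G|\lesssim\tau^{\bar r+1}$ and
$$
(sI-\mathcal A)^{-1}=\begin{pmatrix}T&TBCT_c\\T_cGT&T_c+T_cGTBCT_c\end{pmatrix}.
$$
Let $\tilde{\mathcal A}$ be $\mathcal A$ in the coordinates $(z,\tau^{-\bar r}\xi)$. This change multiplies the upper right block by $\tau^{\bar r}$ and the lower left block by $\tau^{-\bar r}$. All four blocks are then $O(|\sigma|^{-1})$, so
$$
|(sI-\tilde{\mathcal A}(\lambda_n))^{-1}|\lesssim(1+|s|)^{-1},\qquad s\in\Sigma,\quad n\ge1.
$$
For $t>0$, write $e^{t\tilde{\mathcal A}}$ as the Cauchy integral of $e^{ts}(sI-\tilde{\mathcal A})^{-1}$. Take as contour the rays $\arg s=\pm3\pi/4$, $|s|\ge1/t$, joined by the arc $|s|=1/t$ in $\Sigma$. The substitution $s'=ts$ shows that $|e^{t\tilde{\mathcal A}(\lambda_n)}|$ is bounded independently of $t$ and $n$. Parseval's identity gives (8). ∎

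## Appendix B. Proof of Theorem 2

By Lemma 1(a), $\mu=\binom{m-1}2$. Put $R:=\mu+\nu\ge m$.

Since $B=e_1$, the entry $V_1=\det(sI-A_2)$ has total degree $m-1$. It contains the terms $s^{m-1}$ and $d_2\cdots d_m\lambda^{m-1}$. The other entries of $V$ are off-diagonal cofactors of a matrix whose off-diagonal entries are constant. They have total degree at most $m-2$.

**Necessity.** Suppose that (i) holds with $r=\kappa+1=R-m+1\ge1$. Let $K^{(j)}$ be a gain for the rate $j$, and put $F_j:=\chi-K^{(j)}V\in\mathcal I_R$. Lemma 2 gives, along a subsequence, $F_j/f_j\to\Phi$, where $f_j=F_j(\cdot,\lambda_{n_0})$ and $\deg\Phi=R$.

The polynomial $f_j$ is monic of degree $m$, and its zeros tend to infinity. Hence $f_j(0)\to\infty$ and $f_j(s)/f_j(0)\to1$ locally uniformly. It follows that $-K^{(j)}V/f_j(0)\to\Phi$ coefficientwise.

For any row $K$ of degree at most $r$, the coefficient of $\lambda^R$ in $KV$ equals $d_2\cdots d_m$ times the coefficient of $s^{m-1}\lambda^r$. This relation passes to the limit. Since $\Phi$ does not depend on $s$, its coefficient of $\lambda^R$ is zero, a contradiction.

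**Sufficiency.** By the shift in Remark 2, it suffices to make all closed-loop matrices Hurwitz. Let $r=\kappa+2=R-m+2$.

Let $\mathcal P$ be the space of polynomials of total degree at most $R$ with $\deg_s\le m-1$. Let $\mathcal W$ consist of the products $K(\lambda)V$ in which the first entry of $K$ has degree at most $r-1$ and the other entries have degree at most $r$. Then $\mathcal W\subset\mathcal P\cap\mathcal I$. Using the injectivity in Lemma 1(a),
$$
\dim\mathcal P=mr+\binom m2,\qquad\dim\mathcal W=mr+m-1=\dim\mathcal P-\mu.
$$
By the same lemma, $\mathcal I$ contains no nonzero polynomial in $\lambda$ of degree less than $\mu$. Thus
$$
\mathcal P=\mathcal W\oplus\{\rho\in\mathbb R[\lambda]:\deg\rho<\mu\},\qquad\mathcal W=\mathcal P\cap\mathcal I.
$$
In particular, $H\in\mathcal W$. For $1\le i\le m-1$, there is a polynomial $\rho_i(\lambda)$ of degree less than $\mu$ with $\sigma^i\tau^{R-i}-\rho_i\in\mathcal W$. For any $\varepsilon>0$, we can therefore choose $K$ of degree at most $r$ such that
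$$
\varepsilon^{m^2}(\chi-KV)=H+\sum_{i=1}^{m-1}\varepsilon^{i^2}\big(\sigma^i\tau^{R-i}-\rho_i\big)+\varepsilon^{m^2}\chi.
$$
Set $\lambda=\lambda_n$, divide by $\tau^R$, and write the result as $\sum_{i=0}^m\alpha_i\zeta^i$ with $\zeta=\sigma/\tau$. The polynomial $\chi$ has total degree $m\le R$. Hence, uniformly in $n$,
$$
\alpha_0=\frac H{\tau^R}+O(\varepsilon),\qquad
\alpha_i=\varepsilon^{i^2}(1+O(\varepsilon))\quad(0<i<m),\qquad
\alpha_m=\varepsilon^{m^2}\tau^{m-R}.
$$
The ratio $H/\tau^R$ lies between two positive constants. For small $\varepsilon$, all $\alpha_i$ are therefore positive, and $\alpha_{i-1}\alpha_{i+1}/\alpha_i^2=O(\varepsilon^2)$ uniformly in $n$.

By Kurtz's theorem [17], a polynomial with positive coefficients satisfying $\alpha_i^2>4\alpha_{i-1}\alpha_{i+1}$ for $0<i<m$ has only real zeros. These zeros are negative. Thus every closed-loop eigenvalue $s=\tau\zeta-1$ is real and less than $-1$. ∎
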